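# Sharp Domination of Tikhonov Regularisation in Functional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when, and by how much, the Tikhonov estimator of the slope in a functional linear model can be improved in mean squared error. Chakraborty and Panaretos showed that leaving a few principal components unpenalised gives an additive gain at a fixed slope, when the covariate is Gaussian and the ridge parameter $\rho$ is larger than optimal. We show that their estimator is better when $n\rho$ exceeds an explicit constant, and worse below it, without Gaussianity or decay assumptions. Our main result replaces this additive, pointwise gain by a multiplicative, uniform one. At the minimax order of $\rho$, a linear hybrid estimator reduces the error by a constant factor simultaneously for all slopes in a smoothness class. For Gaussian errors we find the best asymptotic factor that any estimator can achieve, show that it is below one precisely when $\rho$ is at most of minimax order, and attain it by a data-driven rule. In a standard example the error is at least halved throughout the class. Some restriction on the slope is necessary: over the whole Hilbert space, the Tikhonov estimator is admissible for every $n$ and $\rho$.

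**MSC subject classifications:** Primary 62R10, 62J07; secondary 62C15, 62C20.

**Keywords:** admissibility, functional data analysis, hybrid regularisation, ridge regression, risk ratio, spectral truncation.

## 1. Introduction

### 1.1. Functional Linear Models and Tikhonov Regularisation

Suppose that we observe $n$ independent copies $(y_i,X_i)$ of a pair satisfying
$$y=a+\langle X,\beta\rangle+\epsilon .$$
Here $X$ is a centred random element of a real separable Hilbert space $\mathcal H$, with $\mathbb E\|X\|^2<\infty$ and covariance operator $\mathscr K$. The error $\epsilon$ is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$. An estimator $\delta$ of the slope is judged by $\mathrm{MSE}(\delta)=\mathbb E\|\delta-\beta\|^2$.

Since $\mathscr K$ is compact, least squares must be regularised. Spectral truncation regresses on the leading empirical principal components only. Tikhonov regularisation keeps all components and adds the penalty $\rho\|\beta\|^2$, which gives an estimator $\hat\beta_{TR}$. When the eigenvalues of $\mathscr K$ decay like $j^{-\alpha}$ and the coefficients of $\beta$ like $j^{-\eta}$, the minimax rate is $n^{-(2\eta-1)/(\alpha+2\eta)}$. The corresponding ridge parameter has order $n^{-\alpha/(\alpha+2\eta)}$ (Hall and Horowitz, 2007), which we call the *minimax order*.

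### 1.2. Hybrid vs Tikhonov Regularisation and Our Contributions

Chakraborty and Panaretos (2016), henceforth CP, introduced the hybrid estimator $\hat\beta_{HR}$, which exempts the first $r$ empirical principal components from the penalty. Their main result (CP, Theorem 3) is that, for $\rho\sim cn^{-p}$ and large $n$,
$$\mathrm{MSE}(\hat\beta_{TR})-\mathrm{MSE}(\hat\beta_{HR})>\kappa_0n^{-2p}.\tag{1.1}$$
They assume a Gaussian covariate, distinct eigenvalues, polynomial decay with $\alpha<2\eta$, and a fixed slope that is not orthogonal to the first $r$ eigenfunctions. They also need $p<\alpha/(5\alpha-2\eta+2)$ if $\alpha>\eta-1/2$, and $p<\alpha/(3\alpha+1)$ if $\alpha<\eta-1/2$. Both ranges lie below $1/3$ and exclude the optimal ridge parameter. In the first case the gain can also be negligible relative to the MSE itself.

Other comparisons with ridge regression mostly allow a constant factor *larger* than one. In fixed design, the factor is $4$ for spectral truncation (Dhillon et al., 2013) and $1.69$ for gradient flow (Ali, Kolter and Tibshirani, 2019). In random design, Wu et al. (2025) and Kim et al. (2026) show that gradient descent and spectral truncation have prediction risk within a constant factor of ridge on every instance, and polynomially smaller risk on some. Dang, Patil and Rinaldo (2026) obtain a strict gain in prediction risk at non-stationary values of $\rho$, using a mixing weight optimised for the instance. None of these results gives a factor below one that is uniform in the slope.

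We prove the following.

1. Inequality (1.1) holds for every $p<1$, without Gaussianity or decay conditions. The difference of risks changes sign at an explicit value of $n\rho$. A slowly growing $r$ removes the condition on the leading coefficients (Section 3).
2. If $\rho$ is at most of minimax order, a linear hybrid estimator has MSE at most $(1-\kappa)\mathrm{MSE}(\hat\beta_{TR})$ for *all* slopes in a smoothness class. For Gaussian errors we determine the best asymptotic factor among all estimators. It tends to one for larger $\rho$, and it can be attained without knowing the class (Section 4).
3. For Gaussian errors, no estimator dominates $\hat\beta_{TR}$ on all of $\mathcal H$ (Section 5).

Several of the tools are classical. The coordinatewise risk formula is that of Hoerl and Kennard (1970). Our lower bound adapts the Gaussian prior method of Pinsker (1980) from a risk to a ratio of risks. For exact minimax risks, see Meister (2011) on functional regression and Ermakov (2017) on classes like ours in sequence models. The data-driven rule is of blockwise Stein type (Cavalier and Tsybakov, 2002), and Tsybakov (2009, Chapter 3) uses such rules to prove asymptotic inadmissibility of Pinsker's estimator.

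Notation is fixed in Section 2, and all proofs are in Section 6.

## 2. Preliminaries

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\mathscr K$, with orthonormal eigenfunctions $\phi_j$, and put $b_j=\langle\beta,\phi_j\rangle$. Define
$$\hat{\mathscr K}=\frac1n\sum_i(X_i-\bar X)\otimes(X_i-\bar X),\qquad \hat C=\frac1n\sum_i(y_i-\bar y)(X_i-\bar X),$$
and let $\hat\lambda_j,\hat\phi_j$ and $\hat b_j=\langle\beta,\hat\phi_j\rangle$ be the corresponding quantities for $\hat{\mathscr K}$. We write
$$z_j=\frac{\rho}{\lambda_j},\qquad t_j=\frac{\rho}{\lambda_j+\rho},\qquad \tau^2=\frac{\sigma^2}{n\rho},$$
and define $\hat z_j,\hat t_j$ from $\hat\lambda_j$ in the same way. Expectation given $X_1,\dots,X_n$ is denoted by $\mathbb E_X$.

For $\hat\lambda_j>0$, the least squares coefficient is
$$\hat\theta_j=\hat\lambda_j^{-1}\langle\hat C,\hat\phi_j\rangle=\hat b_j+\xi_j,\qquad \xi_j=(n\hat\lambda_j)^{-1/2}e_j^\top\boldsymbol\epsilon .$$
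Here $\boldsymbol\epsilon$ is the vector of errors, and the vectors $e_j=(n\hat\lambda_j)^{-1/2}(\langle X_i-\bar X,\hat\phi_j\rangle)_{i\le n}$ are orthonormal in $\mathbb R^n$. Given the covariates, the $\xi_j$ are therefore centred and uncorrelated, with variances $v_j=\sigma^2/(n\hat\lambda_j)=\tau^2\hat z_j$.

Sums involving $\hat\theta_j$, $\hat b_j$ or $v_j$ run over $\hat\lambda_j>0$. For weights $h_j$ depending only on the covariates,
$$\mathbb E_X\Big\|\sum_jh_j\hat\theta_j\hat\phi_j-\beta\Big\|^2=\sum_j\{(1-h_j)^2\hat b_j^2+h_j^2v_j\}+\|\beta_\perp\|^2,\tag{2.1}$$
where $\beta_\perp$ is the projection of $\beta$ onto $\ker\hat{\mathscr K}$. The penalised least squares problems that define the two estimators in CP have the solutions
$$\hat\beta_{TR}=\sum_j(1-\hat t_j)\hat\theta_j\hat\phi_j,\qquad \hat\beta_{HR}=\sum_{j\le r}\hat\theta_j\hat\phi_j+\sum_{j>r}(1-\hat t_j)\hat\theta_j\hat\phi_j .$$

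## 3. Motivation: An Exact Comparison of Risks

CP compare each estimator with a version that uses the true covariance, and the resulting approximation error limits their range of $\rho$. This step can be avoided. By (2.1),
$$\Delta_n(\rho):=\mathrm{MSE}(\hat\beta_{TR})-\mathrm{MSE}(\hat\beta_{HR})=\mathbb E\sum_{j\le r}\hat t_j^{\,2}\Big\{\hat b_j^2-\frac{\sigma^2}{n}\Big(\frac2\rho+\frac1{\hat\lambda_j}\Big)\Big\}.\tag{3.1}$$
The identity also holds when $r$ depends on the covariates, provided that $\hat\lambda_r>0$. It leads to a sharp form of (1.1).

**Theorem 1.** *Fix $r$ with $\lambda_r>\lambda_{r+1}$ and $(b_1,\dots,b_r)\neq0$. Suppose that $\mathbb E\hat\lambda_r^{-1}<\infty$ for at least one sample size, and put*
$$c_*=2\sigma^2\,\frac{\sum_{j\le r}\lambda_j^{-2}}{\sum_{j\le r}b_j^2\lambda_j^{-2}}.$$

*(a) For each $\omega\in(0,1)$ there is $\kappa>0$ such that, for all large $n$,*
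$$\Delta_n(\rho)\ge\kappa\min(\rho,1)^2\ \text{ for all }\rho\ge(1+\omega)c_*/n,$$
$$\Delta_n(\rho)<0\ \text{ for all }0<\rho\le(1-\omega)c_*/n.$$
*If $\rho\to0$ and $n\rho\to\infty$, then $\Delta_n(\rho)/\rho^2\to\sum_{j\le r}b_j^2/\lambda_j^2$.*

*(b) If also $\mathbb E\|X\|^4<\infty$, there are $\kappa,C>0$ such that, for all large $n$ and every data-dependent $\hat\rho>0$ used in both estimators,*
$$\mathbb E\{\|\hat\beta_{TR}-\beta\|^2-\|\hat\beta_{HR}-\beta\|^2\}\ge\kappa\,\mathbb E\min(\hat\rho,1)^2-C/n .$$

The condition on $\hat\lambda_r^{-1}$ says that, at some sample size, the unpenalised regression has full rank and finite variance. For Gaussian $X$ it holds at $n=r+3$, because the compression of $n\hat{\mathscr K}$ to $\mathrm{span}\{\phi_1,\dots,\phi_r\}$ is then a Wishart matrix with integrable inverse. Thus Theorem 1 contains Theorem 3 of CP. Part (b) gives domination for any tuning rule with $n\,\mathbb E\min(\hat\rho,1)^2\to\infty$.

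If $r$ grows slowly, the remaining conditions can be dropped.

**Theorem 2.** *Let $\mathscr K\beta\ne0$, $\rho\to0$ and $n\rho\to\infty$, and take $r=\#\{j:\hat\lambda_j>(n\rho)^{-1/5}\}$. Then*
$$\liminf_{n\to\infty}\Delta_n(\rho)/\rho^2\ \ge\sum_{j:\lambda_j>0}b_j^2/\lambda_j^2\ \in(0,\infty].$$

These gains cannot be uniform, since (3.1) is negative at $\beta=0$. Formula (2.1) suggests a remedy. The Tikhonov weight is optimal in coordinate $j$ exactly when $\hat b_j^2=\tau^2$. For decaying coefficients it therefore shrinks too much at the top of the spectrum and too little at the bottom. We now correct both ends.

## 4. The Two-Sided Hybrid Estimator

### 4.1. Definition

For a function $u:(0,\infty)\to[0,1]$, put
$$\hat\beta_u=\sum_j\{1-u(\hat z_j)\}\hat\theta_j\hat\phi_j .$$
This estimator is linear in the responses. The choice $u_0(z)=z/(1+z)$ gives $\hat\beta_{TR}$.

**Definition 1.** A *hybrid filter* is a $C^\infty$ function $u:(0,\infty)\to[0,1]$ that equals $0$ near zero and $1$ near infinity. The set of hybrid filters is denoted by $\mathcal U$.

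A hybrid filter leaves the leading components unpenalised and discards the trailing ones. The basic example is a filter $u^M$, for $M\ge2$, such that
$$u^M=0\text{ on }(0,1/M],\qquad u^M=u_0\text{ on }[2/M,M],\qquad u^M=1\text{ on }[2M,\infty),$$
with $u^M\le u_0$ on $[1/M,2/M]$ and $u^M\ge u_0$ on $[M,2M]$.

### 4.2. Theoretical Properties

We use three assumptions.

- **(B1)** $\mathbb E\{\|X\|^2\langle X,h\rangle^2\}\le C_0\langle\mathscr Kh,h\rangle$ for some $C_0$ and all $h\in\mathcal H$.
- **(B2)** $\mathscr K$ is injective, and $c_1j^{-\alpha}\le\lambda_j\le c_2j^{-\alpha}$ for all $j\ge1$, where $\alpha>1$ and $c_1,c_2>0$.
- **(B3)** $\rho=\rho_n$ is non-random, $\rho\to0$ and $n\rho\to\infty$.

Condition (B1) holds for Gaussian $X$ and for bounded $X$. By the Cauchy–Schwarz inequality, it also holds whenever the linear functionals of $X$ have uniformly bounded kurtosis. Condition (B2) allows ties. Under these conditions, Theorem 1 applies to the best possible ridge parameter.

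**Corollary 1.** *Assume (B1), (B2) and the conditions of Theorem 1(a). For all large $n$, the function $\rho\mapsto\mathrm{MSE}(\hat\beta_{TR})$ attains its minimum, and $\Delta_n(\rho)>0$ at every minimiser.*

For $\eta>1/2$ and $d>0$, set $\gamma=(2\eta-1)/\alpha$ and
$$\mathcal B=\Big\{\beta:\sum_{j:\lambda_j\le x}b_j^2\le d^2x^\gamma\ \text{ for all }x>0\Big\}.$$
Tail conditions of this kind are standard for Tikhonov regularisation (Neubauer, 1997). The class $\mathcal B$ is bounded. For suitable $d$ it contains the class $\{|b_j|\le d'j^{-\eta}\text{ for all }j\}$, so it covers the decay assumption of Hall and Horowitz (2007) and CP.

The uniform performance of an estimator relative to Tikhonov regularisation is measured by
$$\Gamma_n(\delta)=\sup_{\beta\in\mathcal B}\frac{\mathrm{MSE}(\delta)}{\mathrm{MSE}(\hat\beta_{TR})},$$
where both risks are evaluated at the same slope. Let $\Gamma_n^*$ be the infimum of $\Gamma_n(\delta)$ over *all* estimators when the errors are $N(0,\sigma^2)$. These estimators may use $a$, $\sigma$, $\mathcal B$ and the law of $X$. The position of $\rho$ relative to the minimax order is described by
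$$D_n=d^2\sigma^{-2}\,n\,\rho^{(\alpha+2\eta)/\alpha}.$$
We can now state the main result.

**Theorem 3.** *Assume (B1)–(B3).*

*(a) If $\rho=O(n^{-\alpha/(\alpha+2\eta)})$, there are $M$, $\kappa>0$ and $n_0$ such that*
$$\mathrm{MSE}(\hat\beta_{u^M})\le(1-\kappa)\,\mathrm{MSE}(\hat\beta_{TR})\qquad\text{for all }\beta\in\mathcal B\text{ and }n\ge n_0.$$

*(b) Hybrid filters achieve the best possible factor:*
$$\inf_{u\in\mathcal U}\Gamma_n(\hat\beta_u)=\Gamma_n^*+o(1).$$
*Moreover, $\Gamma_n^*\to0$ if $D_n\to0$, and $\Gamma_n^*\to1$ if $D_n\to\infty$. We have $\limsup\Gamma_n^*<1$ if and only if $\rho=O(n^{-\alpha/(\alpha+2\eta)})$.*

*(c) If $j^\alpha\lambda_j\to1$ and $D_n\to D\in(0,\infty)$, then*
$$\Gamma_n^*\to\sup_q\ \frac{\displaystyle\int_0^\infty\frac{q(x)x^\alpha}{q(x)+x^\alpha}\,dx}{\displaystyle\int_0^\infty\frac{x^{2\alpha}q(x)+x^\alpha}{(1+x^\alpha)^2}\,dx}\ \in(0,1).$$
*The supremum is over measurable $q\ge0$ with $\int_x^\infty q\le Dx^{1-2\eta}$ for all $x>0$.*

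**Remark 1.** Part (a) requires no relation between $\alpha$ and $\eta$. It includes $\beta=0$ and slopes orthogonal to the leading eigenfunctions. When $\alpha>\eta-1/2$, every ridge parameter allowed in (1.1) has $D_n\to\infty$. By part (b), no estimator gives a uniform constant-factor gain in that range under Gaussian errors.

**Remark 2.** In Theorem 3 the same $\rho$ is used throughout $\mathcal B$. Against a ridge parameter optimised separately for each slope, we claim only the strict improvement in Corollary 1.

The uniform gain can be large. The next result concerns one of the pairs of exponents in the simulations of CP.

**Corollary 2.** *Assume (B1) and (B2), with $\alpha=\eta=2$ and $j^2\lambda_j\to1$. Let $\rho\sim\{\sigma^2/(3d^2n)\}^{1/3}$. Then there is $u\in\mathcal U$ such that, for all large $n$,*
$$\mathrm{MSE}(\hat\beta_u)\le\tfrac12\,\mathrm{MSE}(\hat\beta_{TR})\qquad\text{for all }\beta\in\mathcal B.$$

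This value of $\rho$ is the natural one. At the extremal profile $q(x)=3Dx^{-4}$, the limiting Tikhonov risk is proportional to $D^{-1/2}(1+3D)$, and the stated $\rho$ corresponds to the minimiser $D=1/3$.

### 4.3. Computational Aspects

The best filter depends on the spectrum and on $\eta$, $d$ and $\sigma$. The following non-linear estimator uses only the data and $\rho$, and requires one eigendecomposition.

**Algorithm 1 (adaptive hybrid estimator).**

- *Step 1.* Put $J=\min(\lfloor n/2\rfloor,\operatorname{rank}\hat{\mathscr K})$. Regress the responses on a constant and the first $J$ empirical principal components. Let $\hat\sigma^2$ be the residual sum of squares divided by $n-1-J$, and put $\hat v_j=\hat\sigma^2/(n\hat\lambda_j)$.
- *Step 2.* Put $L=\max(2,\lceil\log(1/\rho)\rceil)$. Split $[1/L,L)$ into $L$ intervals of equal logarithmic length. Let $I_l$ be the set of $j$ for which $\hat z_j$ lies in the $l$th interval.
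- *Step 3.* Put $\hat h_l=\big(1-\sum_{I_l}\hat v_j/\sum_{I_l}\hat\theta_j^2\big)_+$, with $\hat h_l=0$ if the denominator vanishes. Return
$$\hat\beta_{AH}=\sum_{j:\hat z_j<1/L}\hat\theta_j\hat\phi_j+\sum_{l=1}^L\hat h_l\sum_{j\in I_l}\hat\theta_j\hat\phi_j .$$

**Theorem 4.** *Assume (B1)–(B3) and $\mathbb E\epsilon^4<\infty$. Then, for every $\eta>1/2$ and $d>0$,*
$$\Gamma_n(\hat\beta_{AH})\le\Gamma_n^*+o(1).$$

## 5. The Case of an Unrestricted Slope

CP describe the Tikhonov estimator as effectively inadmissible. One may ask whether it is inadmissible in the strict sense, at a fixed $n$ and over all slopes.

In finite dimensions, ridge regression with known intercept is a proper Bayes rule. In infinite dimensions the corresponding prior $N(0,\tau^2\mathscr I)$ does not exist on $\mathcal H$. Mandelbaum (1984) characterised the admissible linear estimators of a Gaussian mean in a Hilbert space. However, admissibility given the design need not imply admissibility under random design (Brown, 1990). A two-stage version of the method of Blyth (1951) settles the question.

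**Theorem 5.** *Let the errors be Gaussian. Fix $n$, $\rho>0$ and an orthonormal basis of $\mathcal H$. Suppose that $\mathrm{MSE}(\delta)\le\mathrm{MSE}(\hat\beta_{TR})$ for every $a\in\mathbb R$ and every $\beta$ with finitely many non-zero coordinates. Then $\delta=\hat\beta_{TR}$ almost surely under every $(a,\beta)$. In particular, $\hat\beta_{TR}$ is admissible.*

Thus the sample size from which an improvement holds must depend on the slope, as in Section 3, or on a class containing it, as in Section 4.

## 6. Proofs of Formal Statements

The letters $c,C$ denote positive constants that do not depend on $n$ or $\rho$. We begin with two lemmas.

**Lemma 1.** *If $\lambda_r>0$ and $\mathbb E\hat\lambda_r^{-1}<\infty$ at sample size $m$, then $\limsup_n\mathbb E\hat\lambda_r^{-4}<\infty$.*

*Proof.* The scatter operator $n\hat{\mathscr K}$ dominates the sum of the scatter operators of disjoint subsamples. For $n\ge8m$, apply this to each of eight disjoint subsamples of size $m$. Independence gives $\mathbb E\hat\lambda_r^{-8}\le Cn^8$.

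Applying it to pairs gives $n\hat{\mathscr K}\ge\sum_{i\le n/2}W_i\otimes W_i$, where
$$W_i=2^{-1/2}(X_{2i}-X_{2i-1})\mathbf 1\{\|X_{2i}-X_{2i-1}\|\le M\}.$$
For large $M$, the compression of $\mathbb E\,W_1\otimes W_1$ to $\mathrm{span}\{\phi_1,\dots,\phi_r\}$ has smallest eigenvalue at least $3\lambda_r/4$. Hoeffding's inequality for the $r^2$ entries then gives $\mathbb P(\hat\lambda_r<\lambda_r/4)\le Ce^{-cn}$. The Cauchy–Schwarz inequality completes the proof. ∎

For the second lemma, assume (B2), put $k=\rho^{-1/\alpha}$, and define measures on $(0,\infty)$ by
$$\nu_n(E)=k^{-1}\#\{j:z_j\in E\},\qquad \mu_\beta(E)=(k\tau^2)^{-1}\sum_{j:z_j\in E}b_j^2.$$
Comparison of sums with integrals gives, for $z>0$, $M\ge1$ and small $\rho$,
$$(c_1z)^{1/\alpha}-k^{-1}\le\nu_n(0,z]\le(c_2z)^{1/\alpha},\qquad cM^{\frac1\alpha-1}\le\int_{[M,\infty)}\frac{d\nu_n}{z}\le CM^{\frac1\alpha-1}.\tag{6.1}$$
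Let
$$R_n(u,\mu)=\int u^2\,d\mu+\int(1-u)^2z\,d\nu_n .$$
By (6.1), $R_n(u_0,\mu)\ge c$ for every $\mu$, and $\sum_j(1-t_j)\le Ck$.

Deterministic approximations to prediction risk are known under concentration assumptions (Cheng and Montanari, 2022; Cheng, 2026). We need one for the estimation risk under (B1) alone. The Fourier argument below is standard for operator Lipschitz functions (Aleksandrov and Peller, 2016).

**Lemma 2.** *Assume (B1)–(B3) and fix $u\in\mathcal U\cup\{u_0\}$. Uniformly over bounded sets of slopes,*
$$\mathrm{MSE}(\hat\beta_u)/(k\tau^2)=R_n(u,\mu_\beta)+o\{1+R_n(u,\mu_\beta)\}.$$
*Moreover, $\mathbb E\sum_j(1-\hat t_j)\le Ck$.*

*Proof.* Write $\hat{\mathscr K}=n^{-1}\sum_iX_i\otimes X_i-\bar X\otimes\bar X$. Expanding the sums gives
$$\mathbb E\{\|\bar X\|^2\langle\bar X,h\rangle^2\}=n^{-3}\mathbb E\{\|X\|^2\langle X,h\rangle^2\}+\frac{n-1}{n^3}\{\operatorname{tr}(\mathscr K)\langle\mathscr Kh,h\rangle+2\|\mathscr Kh\|^2\}.$$
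Together with (B1), this shows that $\mathbb E\|(\hat{\mathscr K}-\mathscr K)h\|^2\le Cn^{-1}\langle\mathscr Kh,h\rangle$.

Put $\mathscr T=\rho(\mathscr K+\rho\mathscr I)^{-1}$ and define $\hat{\mathscr T}$ likewise. Since $\hat{\mathscr T}-\mathscr T=\hat{\mathscr T}(\mathscr K-\hat{\mathscr K})(\mathscr K+\rho\mathscr I)^{-1}$ and $\hat{\mathscr T}$ is a contraction, every non-random $h$ satisfies
$$\mathbb E\|(\hat{\mathscr T}-\mathscr T)h\|^2\le C\tau^2\sum_jt_j(1-t_j)\langle h,\phi_j\rangle^2\le C\tau^2\|h\|^2.\tag{6.2}$$
Let $F(t)=u\{t/(1-t)\}$ and $G(t)=\{1-F(t)\}^2t/(1-t)$. Both extend smoothly to $[0,1]$, with $F(1)=1$ and $G(1)=0$. By (2.1),
$$\mathrm{MSE}(\hat\beta_u)=\mathbb E\|F(\hat{\mathscr T})\beta\|^2+\tau^2\,\mathbb E\sum_jG(\hat t_j).$$
The same expression without hats equals $k\tau^2R_n(u,\mu_\beta)$.

*Bias.* Extend $F$ to a smooth $2\pi$-periodic function $\sum_lf_le^{ilt}$, so that $\sum_l|lf_l|<\infty$. In the complexification of $\mathcal H$,
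$$(e^{il\hat{\mathscr T}}-e^{il\mathscr T})\beta=i\int_0^le^{i(l-s)\hat{\mathscr T}}(\hat{\mathscr T}-\mathscr T)e^{is\mathscr T}\beta\,ds .$$
The first exponential in the integrand is unitary, and $e^{is\mathscr T}\beta$ is non-random with norm $\|\beta\|$. Minkowski's inequality and (6.2) give $\mathbb E\|\{F(\hat{\mathscr T})-F(\mathscr T)\}\beta\|^2\le C\tau^2\|\beta\|^2$. Hence, for bounded $\beta$,
$$\big|\mathbb E\|F(\hat{\mathscr T})\beta\|^2-\|F(\mathscr T)\beta\|^2\big|\le C\{\tau\|F(\mathscr T)\beta\|+\tau^2\}\le Ck^{-1/2}\{\|F(\mathscr T)\beta\|^2+k\tau^2\}.$$

*Variance.* Since $G$ is Lipschitz, it remains to prove that $\mathbb E\sum_j|\hat t_j-t_j|=o(k)$. This also gives the last assertion of the lemma.

Apply the Hoffman–Wielandt inequality to the positive trace-class operators $\mathscr I-\hat{\mathscr T}$ and $\mathscr I-\mathscr T$, and sum (6.2) over $h=\phi_j$. This gives $\mathbb E\sum_j(\hat t_j-t_j)^2\le Ck\tau^2$. For fixed $M\ge1$ and $J=\lceil Mk\rceil$, it follows that
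$$\mathbb E\sum_{j\le J}|\hat t_j-t_j|\le C\sqrt M\,k\tau=o(k).$$
The variational principle gives $\sum_{j>J}\hat\lambda_j\le\sum_{j>J}\langle\hat{\mathscr K}\phi_j,\phi_j\rangle$. Since $\mathbb E\hat{\mathscr K}\le\mathscr K$,
$$\mathbb E\sum_{j>J}|\hat t_j-t_j|\le\rho^{-1}\mathbb E\sum_{j>J}(\hat\lambda_j+\lambda_j)\le2\rho^{-1}\sum_{j>J}\lambda_j\le CM^{1-\alpha}k.$$
Now let $M\to\infty$. ∎

### Proof of Theorem 1

(a) Put $w_\rho(x)=(1+\rho)^2/(x+\rho)^2$. This lies between $1$ and $x^{-2}$, and the family $\{w_\rho:\rho>0\}$ is equicontinuous on compact subsets of $(0,\infty)$. The sums
$$A=\sum_{j\le r}w_\rho(\lambda_j)b_j^2,\qquad B=\sum_{j\le r}w_\rho(\lambda_j),\qquad B'=\sum_{j\le r}w_\rho(\lambda_j)/\lambda_j$$
are bounded away from zero and infinity, uniformly in $\rho$.

By the strong law, $\hat{\mathscr K}\to\mathscr K$ almost surely in Hilbert–Schmidt norm. The eigenvalues converge, and so does the sum of $\hat\phi_j\otimes\hat\phi_j$ over each group of equal positive $\lambda_j$. As $\lambda_r>\lambda_{r+1}$, the empirical versions of $A,B,B'$ converge almost surely, uniformly in $\rho$.

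These empirical versions are bounded by $C(1+\hat\lambda_r^{-3})$, so by Lemma 1 their expectations also converge uniformly. Therefore (3.1) gives, uniformly in $\rho>0$,
$$\Delta_n(\rho)=\Big(\frac{\rho}{1+\rho}\Big)^2A\Big[1+o(1)-\{1+o(1)\}\frac{g(\rho)}{n\rho}\Big],\qquad g(\rho)=\frac{\sigma^2(2B+\rho B')}{A}.$$
Since $g(\rho)\to c_*$ as $\rho\to0$, there is $\rho_0$ with $|g-c_*|\le\omega c_*/2$ on $(0,\rho_0]$. On $[\rho_0,\infty)$ we have $g(\rho)/(n\rho)\le C/n$. All three assertions follow.

(b) In coordinate $j\le r$, the difference of the losses is
$$\{(1-\hat t_j)\xi_j-\hat t_j\hat b_j\}^2-\xi_j^2\ge\tfrac12\hat t_j^{\,2}\hat b_j^2-2\xi_j^2,$$
whatever the value of $\hat\rho$. Lemma 1 gives $\mathbb E\sum_{j\le r}\xi_j^2\le C/n$. If $\hat{\mathscr K}$ lies in a sufficiently small fixed neighbourhood of $\mathscr K$, then
$$\sum_{j\le r}\hat t_j^{\,2}\hat b_j^2\ge\hat t_1^{\,2}\sum_{j\le r}\hat b_j^2\ge c\min(\hat\rho,1)^2.$$
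By Chebyshev's inequality, the complementary event has probability $O(1/n)$. ∎

### Proof of Theorem 2

Put $h=(n\rho)^{-1/5}$, so that $\mathbb Er\le\operatorname{tr}(\mathscr K)/h$. After division by $\rho^2$, the term subtracted in (3.1) is at most
$$\sigma^2\operatorname{tr}(\mathscr K)\,h^{-3}\{2/(n\rho)+1/(nh)\}\to0.$$
Fix $J$ with $\lambda_J>\lambda_{J+1}$. Almost surely, $r\ge J$ eventually, and $\sum_{j\le J}\hat b_j^2/(\hat\lambda_j+\rho)^2\to\sum_{j\le J}b_j^2/\lambda_j^2$. Apply Fatou's lemma and take the supremum over $J$. ∎

### Proof of Corollary 1

The variance term of $\hat\beta_{TR}$ in (2.1) decreases with $\rho$, and the bias term increases. At $\rho_1=n^{-\alpha/(\alpha+1)}$ we have $k\tau^2=\sigma^2$. Lemma 2, applied with $\beta=0$, therefore bounds the variance below by $c$ for all $\rho\le\rho_1$. For $\rho\ge1$ the bias is at least $\mathbb E\|(\hat{\mathscr K}+\mathscr I)^{-1}\beta\|^2\ge c$.

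At $\rho=n^{-1/2}$, Lemma 2 shows that the MSE tends to zero. By continuity, minimisers exist for large $n$, and they lie in $[\rho_1,1]$. Since $n\rho_1\to\infty$, Theorem 1(a) applies. ∎

### Proof of Theorem 3

Let $\mathcal M_D$ be the set of Borel measures $\mu$ on $(0,\infty)$ with $\mu[z,\infty)\le Dz^{-\gamma}$ for all $z>0$. Since $D_n=d^2\rho^\gamma/(k\tau^2)$, we have $\beta\in\mathcal B$ if and only if $\mu_\beta\in\mathcal M_{D_n}$. For fixed $u\in\mathcal U$, Lemma 2 gives
$$\Gamma_n(\hat\beta_u)=\{1+o(1)\}\sup_{\beta\in\mathcal B}\frac{R_n(u,\mu_\beta)}{R_n(u_0,\mu_\beta)}+o(1).\tag{6.3}$$

**Step 1: part (a).** Suppose that $D_n\le\bar D$ and $\mu\in\mathcal M_{\bar D}$. From the definition of $u^M$, the bound $1-u_0^2\le2/z$ and (6.1),
$$\begin{aligned}R_n(u_0,\mu)-R_n(u^M,\mu)&\ge\int_{[2M,\infty)}\frac{z\,d\nu_n}{(1+z)^2}-\int_{[M,\infty)}(1-u_0^2)\,d\mu-\int_{(0,2/M]}z\,d\nu_n\\&\ge cM^{-1+1/\alpha}-2\bar DM^{-1-\gamma}-CM^{-1-1/\alpha}.\end{aligned}$$
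Fix $M$ so large that the last expression, $c'$ say, is positive. Also,
$$R_n(u^M,\mu)\le C':=\bar DM^\gamma+CM^{1+1/\alpha}.$$
The ratio in (6.3) is therefore at most $C'/(C'+c')<1$, which proves (a).

**Step 2: the limiting problem.** By (6.1), every subsequence has a further subsequence along which $D_n\to D\in[0,\infty]$ and $\nu_n\to\nu$ vaguely on $(0,\infty)$. We work along such a subsequence.

Define $R$ as $R_n$ with $\nu$ in place of $\nu_n$. The bounds (6.1) show that $\nu[1,\infty)=\infty$. They also show that, for each $u\in\mathcal U\cup\{u_0\}$, the variance term of $R_n(u,\cdot)$ converges to that of $R(u,\cdot)$, which is finite.

For measurable $q\ge0$ and $D<\infty$, put
$$N(q)=\int\frac{qz}{q+z}\,d\nu,\qquad \Lambda(D)=\sup_{q:\,q\nu\in\mathcal M_D}\frac{N(q)}{R(u_0,q\nu)}.$$
In this supremum $N(q)\le\int_{(0,1)}z\,d\nu+D<\infty$. Since
$$\frac{qz}{q+z}=\min_w\{w^2q+(1-w)^2z\},\tag{6.4}$$
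we have $\Lambda(D)\le1$. Clearly $\Lambda(0)=0$, and $\Lambda(D)>0$ for $D>0$.

For $q=\mathbf 1_{[1/M,M]}$ we have $R(u_0,q\nu)\le N(q)+R(u_0,0)$, and $N(q)\to\infty$ as $M\to\infty$. Thus $\Lambda(D)\uparrow1$ as $D\to\infty$, and we set $\Lambda(\infty)=1$. We shall prove that
$$\inf_{u\in\mathcal U}\limsup_n\Gamma_n(\hat\beta_u)\le\Lambda(D)\le\liminf_n\Gamma_n^*.\tag{6.5}$$

**Step 3: the first inequality in (6.5).** If $D=\infty$, use $u^M\le(1+1/M)u_0$ to obtain
$$R_n(u^M,\mu)\le(1+1/M)^2R_n(u_0,\mu)+CM^{-1-1/\alpha}.$$
Then apply (6.3) and let $M\to\infty$.

Now let $D<\infty$ and write $\Lambda=\Lambda(D)$. Take $\mu\in\mathcal M_D$, with Lebesgue decomposition $q\nu+\mu_s$. We claim that
$$\inf_{u\in\mathcal U}R(u,\mu)\le N(q)\le\Lambda R(u_0,\mu).\tag{6.6}$$
The second inequality follows from the definition of $\Lambda$. For the first, take a $\nu$-null set carrying $\mu_s$. Let $u_*=0$ on this set and $u_*=z/(q+z)$ elsewhere, so that $R(u_*,\mu)=N(q)$.

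Reset $u_*$ to $0$ on $(0,1/M)$ and to $1$ on $(M,\infty)$. This increases $R$ by at most $\int_{(0,1/M)}z\,d\nu+DM^{-\gamma}$, which tends to zero as $M\to\infty$. The resulting function is an $L^2(\mu+\nu)$ limit of hybrid filters that agree with it outside $[1/(2M),2M]$. This proves (6.6).

To make the filter independent of $\mu$, we use the minimax theorem of Fan (1953) in the following form. Consider a real function on the product of a convex set and a compact convex Hausdorff set. If it is convex in the first argument, and concave and continuous in the second, then $\inf\max=\max\inf$.

Let $g$ range over the continuous, compactly supported functions on $(0,\infty)$ with $0\le g\le u_0^2$, and put
$$\Phi(u,g;\mu)=R(u,\mu)-\Lambda\Big\{\int g\,d\mu+R(u_0,0)\Big\}.$$
This is finite, convex in $(u,g)$ and affine in $\mu$. The set $\mathcal M_D$ is convex and vaguely compact. The function $\Phi$ is continuous on it, because $u$ vanishes near zero and the measures have uniformly small mass near infinity.

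By (6.6) and monotone convergence, $\inf_{u,g}\Phi\le0$ for each $\mu$. Hence, for each $\omega>0$, a single $u\in\mathcal U$ satisfies
$$R(u,\mu)\le\Lambda R(u_0,\mu)+\omega\qquad\text{for all }\mu\in\mathcal M_D .$$
For $\beta\in\mathcal B$, apply this to $\mu=\min(1,D/D_n)\mu_\beta$. The remainder $\mu_\beta-\mu$ lies in $\mathcal M_{(D_n-D)_+}$, so the integral of $u^2$ against it tends to zero uniformly. Thus, uniformly on $\mathcal B$,
$$R_n(u,\mu_\beta)\le\Lambda R_n(u_0,\mu_\beta)+\omega+o(1).$$
Since $R_n(u_0,\mu_\beta)\ge c$ and $\omega$ is arbitrary, (6.3) gives the required inequality.

**Step 4: the second inequality in (6.5).** We may assume $D>0$. The value $\Lambda(D)$ is the supremum of $N(q)/R(u_0,q\nu)$ over continuous, compactly supported $q\ge0$ such that $q\nu\in\mathcal M_{D'}$ for some $D'<D$.

To see this, first replace a feasible $q$ by $(1-\omega)q\mathbf 1_{[1/M,M]}$. Then approximate it in $L^1(\nu)$ by non-negative continuous functions supported in $[1/(2M),2M]$. Both $N(q)$ and $R(u_0,q\nu)$ are Lipschitz in $L^1(\nu)$. The strict constraint is preserved because $z^{-\gamma}$ is bounded below on this interval.

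Fix such a $q$. Take the prior under which the $b_j$ are independent $N\{0,\tau^2q(z_j)\}$, so that only $O(k)$ of them are non-zero. For fixed $z$, the variable $\mu_\beta[z,\infty)$ has variance $O(1/k)$ and mean at most $D'z^{-\gamma}+o(1)$. Apply Chebyshev's inequality on a sufficiently fine finite grid covering the support of $q$, and use monotonicity between grid points. This gives $\mathbb P(\beta\in\mathcal B)\to1$.

Similarly, $\|\beta\|^2/(k\tau^2)\to\int q\,d\nu$ in $L^2$. For a fixed $A>\int q\,d\nu$, the event
$$\Omega=\{\beta\in\mathcal B,\ \|\beta\|^2\le Ak\tau^2\}$$
therefore has probability tending to one.

Let $\delta$ satisfy $\Gamma_n(\delta)\le\Gamma_n^*+1/n\le2$, and let $\delta'$ be its projection onto the ball $\{\|h\|^2\le Ak\tau^2\}$. On $\Omega$ the projection does not increase the loss. Also,
$$\mathbb E\{\|\delta'-\beta\|^2\mathbf 1_{\Omega^c}\}\le2\,\mathbb E\{(Ak\tau^2+\|\beta\|^2)\mathbf 1_{\Omega^c}\}=o(k\tau^2).$$
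By Lemma 2, the risk of $\delta'$ averaged over the prior is thus at most
$$k\tau^2\{\Gamma_n^*R(u_0,q\nu)+o(1)\}.$$

On the other hand, this average is at least the expected trace of the posterior covariance. On the coordinates with $q(z_j)>0$, the posterior precision matrix has expectation $\operatorname{diag}[\{\tau^2q(z_j)\}^{-1}+n\lambda_j/\sigma^2]$. The trace of the inverse is convex on positive definite matrices. Jensen's inequality therefore bounds the average risk below by
$$\tau^2\sum_j\frac{q(z_j)z_j}{q(z_j)+z_j}=k\tau^2\{N(q)+o(1)\}.$$
Comparing the two bounds proves (6.5).

**Step 5: conclusion.** The risks of $\hat\beta_u$ and $\hat\beta_{TR}$ depend on the error law only through $\sigma^2$. Hence $\Gamma_n^*\le\inf_u\Gamma_n(\hat\beta_u)$. By (6.5), both quantities converge to $\Lambda(D)$ along each subsequence of Step 2. Together with (a), this proves (b).

If $j^\alpha\lambda_j\to1$, then $\nu$ is the image of Lebesgue measure under $x\mapsto x^\alpha$, and $\Lambda(D)$ is the supremum in (c). It is positive by Step 2 and less than one by (a). ∎

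### Proof of Corollary 2

Here $D=1/3$. By (6.5), it suffices to show that $\Lambda(D)<1/2$. We use the variable $x=\sqrt z$, in which the constraint reads $\int_x^\infty q\le\int_x^\infty s^{-4}ds$.

Put $t=x^2/(1+x^2)$ and $w=x^6/(1+x^6)$. The ratio $w/t=(1-x^{-2}+x^{-4})^{-1}$ increases on $(0,\sqrt2]$ and equals $2^{-1/2}$ at
$$x_0=\Big\{2\Big/\Big(1+\sqrt{4\sqrt2-3}\Big)\Big\}^{1/2}=0.87204\ldots$$
It follows that
$$m(x)=\{w^2-\tfrac12\min(t,2/3)^2\}\mathbf 1\{x>x_0\}$$
is non-negative and non-decreasing. The constraint then implies $\int mq\le\int mx^{-4}$.

Bound the minimum in (6.4) by its value at $t/\sqrt2$ for $x\le x_0$, and at $w$ for $x>x_0$. Since $R(u_0,0)=\pi/4$, we obtain
$$N(q)-\tfrac12R(u_0,q\nu)\le\int_0^{x_0}\Big(1-\frac t{\sqrt2}\Big)^2x^2dx+\int_{x_0}^\infty\frac{x^2\,dx}{1+x^6}-\frac12\int_{x_0}^\infty\frac{\min(t,2/3)^2}{x^4}dx-\frac\pi8 .$$
Write $H(x)=\frac12\{\arctan x+x/(1+x^2)\}$. To four decimal places, the first three terms have absolute values
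$$\begin{aligned}\tfrac{x_0^3}3-\sqrt2\big(\tfrac{x_0^3}3-x_0+\arctan x_0\big)+\tfrac12\big\{\tfrac{x_0^3}3-2x_0+3\arctan x_0-H(x_0)\big\}&=0.1386,\\ \tfrac13\big(\tfrac\pi2-\arctan x_0^3\big)&=0.3284,\\ \tfrac12\big\{H(\sqrt2)-H(x_0)+\tfrac{\sqrt2}{27}\big\}&=0.0797.\end{aligned}$$
Since $\pi/8=0.3927$ to the same accuracy, the right-hand side is below $-0.005$. As $N(q)\le2/3$ for every feasible $q$, we conclude that $\Lambda(D)<1/2$. ∎

### Proof of Theorem 4

Write $m_n=\mathrm{MSE}(\hat\beta_{TR})$, so that $m_n\ge ck\tau^2$. By (6.5), it suffices to prove that, for each fixed $u\in\mathcal U$,
$$\mathrm{MSE}(\hat\beta_{AH})\le\mathrm{MSE}(\hat\beta_u)+o(m_n)\qquad\text{uniformly on }\mathcal B.\tag{6.7}$$
For $M\ge2$, let $N_M=\#\{j:\hat z_j\le M\}$ and $S_M=\sum_{1/M\le\hat z_j\le M}\hat b_j^2$. Lemma 2 and (2.1) give
$$\mathbb EN_M\le(1+M)\,\mathbb E\sum_j(1-\hat t_j)\le CMk,\qquad \mathbb ES_M\le(1+M)^2m_n.\tag{6.8}$$

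*Reduction to step filters.* Let $\bar u$ equal $0$ on $(0,1/L)$ and $1$ on $[L,\infty)$. On each interval of Algorithm 1, let it equal the value of $u$ at the left endpoint. The logarithmic length of these intervals tends to zero. Hence $\sup|\bar u-u|\to0$, and for large $n$ the two functions agree outside a fixed interval $[1/M,M]$. By (2.1) and (6.8),
$$|\mathrm{MSE}(\hat\beta_{\bar u})-\mathrm{MSE}(\hat\beta_u)|\le2\sup|\bar u-u|\;\mathbb E(S_M+M\tau^2N_M)=o(m_n).$$

*Choice of the weights.* On $I_l$, the loss of a common weight $h\in[0,1]$ is
$$\sum_{I_l}(h\hat\theta_j-\hat b_j)^2=\Big\{(h^2-2h)\sum_{I_l}\hat\theta_j^2+2h\sum_{I_l}\hat v_j\Big\}+2hW_l+\sum_{I_l}\hat b_j^2,$$
where
$$W_l=\sum_{I_l}\hat b_j\xi_j+\sum_{I_l}(\xi_j^2-v_j)+\sum_{I_l}(v_j-\hat v_j).$$
The weight $\hat h_l$ minimises the term in braces over $[0,1]$. Therefore
$$\mathrm{MSE}(\hat\beta_{AH})\le\mathrm{MSE}(\hat\beta_{\bar u})+2\sum_l\mathbb E|W_l|.$$
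Since $\mathbb E\epsilon^4<\infty$, every symmetric matrix $Q$ satisfies $\operatorname{Var}(\boldsymbol\epsilon^\top Q\boldsymbol\epsilon)\le C\operatorname{tr}Q^2$. As $v_j\le L\tau^2$ on $I_l$, we get
$$\sum_l\mathbb E_X|W_l|\le L(L\tau^2S_L)^{1/2}+CL^2\tau^2N_L^{1/2}+CL\tau^2N_L\,\mathbb E_X|\hat\sigma^2-\sigma^2|.$$

*Estimation of the variance.* The residual vector in Algorithm 1 is $Q\boldsymbol\epsilon+f$. Here $Q$ is a projection of rank $n-1-J\ge n/2-1$, and
$$|f|^2=n\sum_{j>J}\hat\lambda_j\hat b_j^2\le2\|\beta\|^2\operatorname{tr}\hat{\mathscr K}.$$
Hence $\mathbb E_X|\hat\sigma^2-\sigma^2|\le C(n^{-1/2}+n^{-1}\operatorname{tr}\hat{\mathscr K})$. Using $N_L\le n$, (6.8) and $\tau^2\le Cm_n/k$, we obtain
$$\sum_l\mathbb E|W_l|\le Cm_n\,(L^{5/2}k^{-1/2}+L^2n^{-1/2}).$$
By (B3), $L=O(\log k)$ and $L=O(\log n)$. This proves (6.7). ∎

### Proof of Theorem 5

Define $\mathscr X:\mathcal H\to\mathbb R^n$ by $\mathscr Xh=(\langle X_i,h\rangle)_{i\le n}$. Let $\mathbf y$ be the response vector and $\mathbf 1$ the vector of ones. Put
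$$S=\tau^2\mathscr X\mathscr X^*+\sigma^2I,\qquad s=\mathbf 1^\top S^{-1}\mathbf 1,\qquad \Pi=S^{-1}-s^{-1}S^{-1}\mathbf 1\mathbf 1^\top S^{-1}.$$
Minimising the penalised sum of squares first over $\beta$ and then over $a$ gives $\hat\beta_{TR}=\tau^2\mathscr X^*\Pi\mathbf y$.

Let $\mathscr P_J$ be the projection onto the first $J$ basis elements. Take independent priors $a\sim N(0,A^2)$ and $\beta\sim N(0,\tau^2\mathscr P_J)$. Given the covariates, $\mathbf y$ is then centred Gaussian with covariance
$$\Sigma_{A,J}=A^2\mathbf 1\mathbf 1^\top+\tau^2\mathscr X\mathscr P_J\mathscr X^*+\sigma^2I.$$
The posterior mean of $\beta$ is $\delta_{A,J}=\tau^2\mathscr P_J\mathscr X^*\Sigma_{A,J}^{-1}\mathbf y$. Integrating the assumed risk inequality and subtracting the Bayes risk gives
$$\mathbb E_{A,J}\|\delta-\delta_{A,J}\|^2\le\mathbb E_{A,J}\|\hat\beta_{TR}-\delta_{A,J}\|^2,\tag{6.9}$$
where $\mathbb E_{A,J}$ refers to the marginal law of the data.

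*The limit $J\to\infty$.* For each value of the data, $\Sigma_{A,J}\uparrow\Sigma_A=A^2\mathbf 1\mathbf 1^\top+S$ and $\delta_{A,J}\to\delta_A=\tau^2\mathscr X^*\Sigma_A^{-1}\mathbf y$. The conditional density of $\mathbf y$ also converges. Write $\mathbb E_A$ for the limiting law.

Given the covariates, the second moment of $\delta_{A,J}$ is $\tau^4\operatorname{tr}(\Sigma_{A,J}^{-1}\mathscr X\mathscr P_J\mathscr X^*)\le n\tau^2$. Since $\Pi\Sigma_A\Pi=\Pi\le S^{-1}$, that of $\hat\beta_{TR}$ is also at most $n\tau^2$. We may thus apply dominated convergence on the right of (6.9), and Fatou's lemma on the left. This gives $\mathbb E_A\|\delta-\delta_A\|^2\le\mathbb E_A\|\hat\beta_{TR}-\delta_A\|^2$, and so
$$\mathbb E_A\|\delta-\hat\beta_{TR}\|^2\le4\,\mathbb E_A\|\hat\beta_{TR}-\delta_A\|^2.\tag{6.10}$$

*The limit $A\to\infty$.* By the Sherman–Morrison formula,
$$\delta_A-\hat\beta_{TR}=\frac{\mathbf 1^\top S^{-1}\mathbf y}{s(1+A^2s)}\;\tau^2\mathscr X^*S^{-1}\mathbf 1 .$$
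The numerator has conditional mean zero and variance $s(1+A^2s)$, and $\|\tau^2\mathscr X^*S^{-1}\mathbf 1\|^2\le\tau^2s$. The right side of (6.10) is therefore at most $4\tau^2A^{-2}\,\mathbb Es^{-1}$. The last expectation is finite, because $s^{-1}\le n^{-1}(\sigma^2+\tau^2\sum_i\|X_i\|^2)$. Hence
$$A\,\mathbb E_A\|\delta-\hat\beta_{TR}\|^2\to0.$$

Finally, $A$ times the $N(0,\Sigma_A)$ density converges pointwise to
$$(2\pi)^{-n/2}(s\det S)^{-1/2}\exp(-\mathbf y^\top\Pi\mathbf y/2)>0.$$
By Fatou's lemma, $\delta=\hat\beta_{TR}$ for almost every design and Lebesgue-almost every $\mathbf y$. Under every $(a,\beta)$, the conditional law of $\mathbf y$ has a Lebesgue density, and the theorem follows. ∎
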